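\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ot}{\widetilde O}
\newcommand{\bsigma}{{\boldsymbol \sigma}}
\newcommand{\btau}{{\boldsymbol \tau}}

\begin{document}
\title[Dubins tours with a prescribed order]{The Dubins Traveling Salesman Problem with a Prescribed Order is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that it is NP-hard to find a shortest curvature-constrained tour through a sequence of points in the euclidean plane, when the order of the points is given and there are no obstacles. Thus the continuous part of the Dubins traveling salesman problem, the choice of a direction at each point, is intractable on its own. The result holds even if all distances between consecutive points are arbitrarily close to twice the minimum turning radius. Unless $\mathrm{P}=\mathrm{NP}$, no method computes the optimal length in time polynomial in the input size and the number of digits required. Under the exponential time hypothesis, the dependence on the number of points must be exponential. The proof studies tours which wind many times around one turning circle. The centre of such a tour behaves like a ray of light among mirrors and levers, and we use this optical model to encode the partition problem.
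\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
A Dubins vehicle moves forward in the plane and has a minimum turning radius, which we normalise to $1$. The Dubins traveling salesman problem (DTSP) asks for its shortest tour through $N$ given points. A solution involves two decisions: the order of the points, and the direction of travel at each of them. The DTSP is known to be NP-hard because of the first decision \cite{LeNy}. This paper is about the second. In the \emph{fixed-order problem} we are given a sequence ${\bf x}_0, {\bf x}_1, \ldots, {\bf x}_{N-1}$ of points, and we seek a shortest closed $C^1$ curve of curvature at most $1$ which visits them in this order.

The euclidean counterpart of this problem is trivial. Moreover, once the directions are chosen, the theorem of Dubins \cite{Dubins} gives each piece of the tour in closed form. So one has only to minimise a sum of $N$ explicit functions, each depending on two consecutive angles. Nevertheless, no efficient exact method has been found. Lee et al.\ \cite{Lee} gave a constant-factor approximation for open paths, whose ratio was improved to about $4.21$ by Kim and Cheong \cite{Kim}. Rathinam and Khargonekar \cite{Rathinam} obtained a ratio close to $1+\pi/3$ when consecutive points are at least $2$ apart. Other approaches use optimal control, dynamic programming and interval relaxations \cite{Kaya, Frego, Manyam}.

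More is known in the long path case, where consecutive points are at least $4$ apart. Goaoc, Kim and Lazard \cite{Goaoc} reduced this case to a family of convex problems. Kirszenblat, Ayala and Rubinstein \cite{KAR} treated it by gradient descent, guided by a mechanical model, and used the result as the subroutine of a bounding procedure for the DTSP. Both methods secure global optimality by enumerating cases, whose number is exponential in the number of sharp turns. To our knowledge, no hardness result has been proved for the fixed-order problem, even for arbitrarily placed points. The hardness results for curvature-constrained paths in \cite{Reif, KKP} rely on polygonal obstacles.

We show that the fixed-order problem is NP-hard, and that this is not an effect of closely spaced consecutive points. Recall the NP-complete problem \textsc{Partition} \cite{Karp}: given nonnegative integers $w_1, \ldots, w_n$ with sum $W \geq 1$, decide whether $\sum_j \sigma_j w_j = 0$ for some signs $\sigma_j = \pm 1$.

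\begin{theorem}
\label{the:main}
Fix $\kappa > 0$. Given a sequence of distinct rational points and a rational number $B$, it is NP-hard to decide whether some curvature-constrained tour of length at most $B$ visits the points in the given order. This holds even if all distances between cyclically consecutive points lie in $(2-\kappa, 2+\kappa)$.

More precisely, from an instance of \textsc{Partition} one can compute in polynomial time such a sequence of $N = O(n)$ points, together with rational numbers $B$ and $\Delta > 0$, where every number has $O(n + \log W)$ bits. If a partition exists, then some tour has length at most $B - \Delta$. Otherwise every tour has length at least $B + \Delta$.
\end{theorem}

\begin{corollary}
\label{cor:main}
Consider the instances of Theorem \ref{the:main}, and let $I$ denote the input size.
\begin{enumerate}
\item Unless $\mathrm{P} = \mathrm{NP}$, the optimal length cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $I$ and $\log(1/\varepsilon)$.
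\item Under the exponential time hypothesis, the decision problem cannot be solved in time $2^{o(N)} I^{O(1)}$, and the optimal length cannot be approximated within a factor $1+\varepsilon$ in time $\varepsilon^{-o(1)} I^{O(1)}$.
\end{enumerate}
\end{corollary}

In particular, some exponential search, such as the enumeration in \cite{Goaoc, KAR}, cannot be avoided in general if the exponential time hypothesis holds. The gap $\Delta$ is exponentially small, so the theorem concerns exact and high-precision solutions and does not exclude an approximation scheme. It makes no claim about instances with separation $2$ or more.

The points of our instances lie very near one unit circle, and a short tour must wind around this circle $N/2$ times. Its length is then $N\pi$ plus the distance travelled by the centre of its turning circle. Under magnification, each point acts on the centre as a flat mirror, and three successive points which are nearly antipodal in turn can act as a lever. We arrange for the centre to choose $n$ times between two routes which are almost mirror images. The chosen routes exert small torques on a chain of levers, and the second-order response of the chain is a positive multiple of $(\sum_j \sigma_j w_j)^2$, up to an additive constant. The use of mirrors, slits and beam splitters in hardness proofs goes back to Canny and Reif \cite{Canny}, and was applied to touring polygons by Dror et al.\ \cite{Dror}. The picture of pivoting disks and torques comes from \cite{Goaoc, KAR}.

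In Section \ref{sec:2}, we study the path of the turning centre. In Section \ref{sec:3}, we introduce the optical model, and in Section \ref{sec:4}, we encode \textsc{Partition} in it. In Section \ref{sec:5}, we convert the model into a sequence of points. In Section \ref{sec:6}, we determine the length of a shortest tour and prove the results above. Section \ref{sec:7} treats open paths.

\section{The path of the turning centre}
\label{sec:2}
Write ${\bf u}(\theta) = (\cos\theta, \sin\theta)$ and ${\bf v}(\theta) = (-\sin\theta, \cos\theta)$. By a \emph{curve} we mean a map $\gamma : [0,\ell] \to \mathbb{R}^2$ with $\gamma'(s) = {\bf u}(\theta(s))$, where the direction $\theta : [0,\ell] \to \mathbb{R}$ is $1$-Lipschitz. It is a \emph{tour} if $\gamma(\ell) = \gamma(0)$ and $\theta(\ell) - \theta(0) \in 2\pi\mathbb{Z}$.

The mechanical model of \cite{Goaoc, KAR} places two unit disks at each given point, one on either side of the curve. We let this pair of disks travel along the whole curve. Their centres are the \emph{left centre} and the \emph{right centre},
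\begin{equation*}
{\bf c}(s) = \gamma(s) + {\bf v}(\theta(s)), \qquad {\bf d}(s) = \gamma(s) - {\bf v}(\theta(s)).
\end{equation*}
The first two lemmas are classical, the second being a form of Schwarz's comparison theorem.

\begin{lemma}
\label{lem:centre}
The paths ${\bf c}$ and ${\bf d}$ have lengths $\ell - (\theta(\ell) - \theta(0))$ and $\ell + (\theta(\ell) - \theta(0))$, respectively.
\end{lemma}

\begin{proof}
Almost everywhere, ${\bf c}' = (1 - \theta'){\bf u}(\theta)$ and ${\bf d}' = (1 + \theta'){\bf u}(\theta)$, with $|\theta'| \leq 1$.
\end{proof}

\begin{lemma}
\label{lem:loop}
If $\ell \leq 2\pi$, then $\|\gamma(\ell) - \gamma(0)\| \geq 2\sin(\ell/2)$. If $\ell = 2\pi$ and $\gamma(\ell) = \gamma(0)$, then $\gamma$ is a unit circle.
\end{lemma}

\begin{proof}
The component of $\gamma(\ell) - \gamma(0)$ along ${\bf u}(\theta(\ell/2))$ is
\begin{equation*}
\int_0^\ell \cos\big(\theta(s) - \theta(\ell/2)\big)\,ds \geq \int_0^\ell \cos(s - \ell/2)\,ds = 2\sin(\ell/2).
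\end{equation*}
For $\ell = 2\pi$, equality forces each half of $\gamma$ to be a unit semicircle. If they turned in opposite senses, then the endpoints would be at distance $4$.
\end{proof}

We next consider two points at distance almost $2$. Let $M \geq 2$, and let $\delta > 0$ be at most $M^{-C_0}$ for a sufficiently large constant $C_0$. We write $\Ot(\delta^a)$ for a quantity bounded by $\delta^a$ times a fixed power of $M$. Let ${\bf p}$ and ${\bf q}$ lie within distance $\delta^4$ of
\begin{equation*}
(\delta\xi,\, -1 + \delta^2\zeta) \quad \mbox{and} \quad (\delta\xi',\, 1 + \delta^2\zeta'),
\end{equation*}
respectively, where $|\xi|, |\xi'|, |\zeta|, |\zeta'| \leq M$. The \emph{parameters} of this pair are
\begin{equation}
\label{eq:parameters}
m = \tfrac12(\xi + \xi'), \qquad e = \zeta - \zeta' - \tfrac14(\xi - \xi')^2.
\end{equation}
Define
\begin{equation*}
S_{m,e}(z, X, z') = (X - m)^2 - e - \tfrac14(X - z)^2 - \tfrac14(X - z')^2.
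\end{equation*}

\begin{lemma}
\label{lem:half}
\begin{enumerate}
\item Let $\gamma$ be a curve from ${\bf p}$ to ${\bf q}$ such that $|\ell - \pi| \leq 1/10$, and such that $|\theta(s) - s| \leq 1/10$ and $\|{\bf c}(s)\| \leq M\delta$ for all $s$. Choose $s^*$ with $\theta(s^*) = \pi/2$, and let $\delta z$, $\delta X$, $\delta z'$ be the abscissae of ${\bf c}(0)$, ${\bf c}(s^*)$, ${\bf c}(\ell)$. Then $S_{m,e}(z,X,z') \geq -\Ot(\delta^2)$, and the ordinate of ${\bf c}(s^*)$ is $\Ot(\delta^2)$.
\item Let $|z|, |z'| \leq M$ and $X = \max(z,z')$, and suppose that $S_{m,e}(z,X,z') \geq \sqrt\delta$. Then there is a curve from ${\bf p}$ to ${\bf q}$ with $\theta(0) = \Ot(\delta)$ and $\theta(\ell) = \pi + \Ot(\delta)$ whose left centre starts at abscissa $\delta z$, ends at abscissa $\delta z'$, and travels a distance $\delta|z - z'| + \Ot(\delta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
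In both parts, ${\bf c}(0)$ is the point near the origin with abscissa $\delta z$ on the unit circle about ${\bf p}$. Hence
\begin{equation*}
{\bf d}(0) = 2{\bf p} - {\bf c}(0) = \big(\delta(2\xi - z),\ -2 + \delta^2\zeta + \tfrac12\delta^2(z - \xi)^2\big) + \Ot(\delta^4).
\end{equation*}
At abscissa $\delta X$, the upper half of the circle of radius $2$ about ${\bf d}(0)$ therefore has ordinate
\begin{align*}
Y_- &= \delta^2\big(\zeta + \tfrac12(z - \xi)^2 - \tfrac14(X + z - 2\xi)^2\big) + \Ot(\delta^4)\\
&= \delta^2\big(\zeta - \tfrac12(X - \xi)^2 + \tfrac14(X - z)^2\big) + \Ot(\delta^4).
\end{align*}
Likewise, the lower half of the circle of radius $2$ about ${\bf d}(\ell)$ has ordinate
\begin{equation*}
Y_+ = \delta^2\big(\zeta' + \tfrac12(X - \xi')^2 - \tfrac14(X - z')^2\big) + \Ot(\delta^4).
\end{equation*}
Subtracting, we obtain
\begin{equation}
\label{eq:gap}
Y_+ - Y_- = \delta^2 S_{m,e}(z,X,z') + \Ot(\delta^4).
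\end{equation}

(1) For almost every $s \in [0,s^*]$,
\begin{equation*}
\frac12 \frac{d}{ds}\|{\bf c}(s) - {\bf d}(0)\|^2 = (1 - \theta'(s))\left(\int_0^s \cos\big(\theta(s) - \theta(t)\big)\,dt + \sin\big(\theta(s) - \theta(0)\big)\right).
\end{equation*}
The integral is at least $\sin s$. The last term is at least $-\sin s$ if $s \leq \pi/2$. It is nonnegative if $s > \pi/2$, since then $0 \leq \theta(s) - \theta(0) \leq \pi$. So $\|{\bf c}(s^*) - {\bf d}(0)\| \geq \|{\bf c}(0) - {\bf d}(0)\| = 2$. Applying the same argument to the reversed and reflected curve gives $\|{\bf c}(s^*) - {\bf d}(\ell)\| \geq 2$. Thus the ordinate of ${\bf c}(s^*)$ is at least $Y_-$ and at most $Y_+$, and both claims follow.

(2) Leave ${\bf p}$ along a right arc, so that the left centre moves along the circle of radius $2$ about ${\bf d}(0)$, until this centre reaches $(\delta X, Y_-)$. Turn left until the direction is $\pi/2$. Go straight for a distance $Y_+ - Y_-$, which is positive by \eqref{eq:gap}. The left disk now touches the unit disk about ${\bf d}(\ell)$. Turn left up to the point of contact, and follow a right arc to ${\bf q}$. The two right arcs are short, possibly of length zero, because $X \geq z$ and $X \geq z'$. The left centre rests during the left arcs, so it travels $\delta(X - z) + \delta(X - z') + \Ot(\delta^2)$.
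\end{proof}

\begin{remark}
\label{rem:symmetry}
A rotation through $\pi$ shows that the lemma also holds for counterclockwise half-turns from ${\bf q}$ to ${\bf p}$, with $X = \min(z,z')$ in part (2). A reflection shows that part (1) holds for clockwise half-turns in either direction, with the right centre in place of the left. In each case the function $S_{m,e}$ is the same, and $s^*$ is a time at which the tangent is vertical.
\end{remark}

\begin{remark}
For $e > 0$, part (1) keeps $X$ out of an interval of radius about $\sqrt e$. This reflects the known fact that the curves between two points at distance less than $2$ include a class which is trapped in a lens \cite{Ayala}. The terms involving $z$ and $z'$ will let us transmit a small displacement across the forbidden interval.
\end{remark}

\section{An optical model}
\label{sec:3}
In this section, we describe a euclidean shortest path problem which has the inequality of Lemma \ref{lem:half} built in. Given $\kappa$, fix an integer $r \geq 2$ such that $\eta = \pi/(4r)$ satisfies $2\cos(\eta/2) > 2 - \kappa$. Fix an acute angle $\alpha$ with rational tangent such that $\tan\alpha \leq (\tan\eta)/(20r)$, and an integer $H \geq 6/\sin\alpha$. Put
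\begin{equation*}
L = 2H\cot\alpha, \qquad R = 0.8H.
\end{equation*}
Then $\alpha < \eta/2$, $\alpha < 1/50$ and $H \geq 300$. From now on, implied constants depend only on $\kappa$, and $o(\cdot)$ refers to $n \to \infty$, uniformly in the weights. By appending zero weights, we may assume that $n$ exceeds any given constant.

A \emph{gate} is a pair $(m,e)$ with $e \geq 1$. A \emph{screen} is a vertical line together with a list of gates $(m_1,e_1), (m_2,e_2), \ldots$. A \emph{passage} through the screen is a sequence of points on the line, at heights $z_0, X_1, z_1, X_2, z_2, \ldots$, such that
\begin{equation}
\label{eq:passage}
S_{m_h,e_h}(z_{h-1}, X_h, z_h) \geq 0 \quad \mbox{for every gate } h.
\end{equation}
The passage is \emph{regular} if $X_h = \min(z_{h-1},z_h)$ for odd $h$ and $X_h = \max(z_{h-1},z_h)$ for even $h$.

The model has $2n$ screens. Screen $k$ has abscissa $a_k = (k-1)L + (H-1)\cot\alpha$. Its six gates depend on two numbers $R_k^+, R_k^- \in [0.7H, 0.9H]$, to be chosen below:
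\begin{align*}
(m_1,e_1) &= \big(H - 1 + R_k^+,\ (R_k^+)^2 - \tfrac14\big), & (m_4,e_4) &= \big(-H + 1 - R_k^-,\ (R_k^-)^2 - \tfrac14\big),\\
(m_2,e_2) &= \big(H + 1 - R,\ R^2 - \tfrac14\big), & (m_5,e_5) &= \big(-H - 1 + R,\ R^2 - \tfrac14\big),\\
(m_3,e_3) &= (0,1), & (m_6,e_6) &= (0,1).
\end{align*}
A \emph{route} is a polygonal path from $(0,0)$ to $(2nL,0)$ whose interior vertices are passages through screens $1, \ldots, 2n$ in this order, with one further vertex on the horizontal axis between the passages $2j$ and $2j+1$, for each $j < n$. These further vertices divide the route into $n$ \emph{cells}, each containing two passages.

To describe the passages, for $Q \geq 2$ let $f = f_Q(t)$ be the solution of
\begin{equation}
\label{eq:f}
Q + f = \sqrt{Q^2 - \tfrac14 + \tfrac14(1 + f - t)^2}.
\end{equation}
The right-hand side is convex in $(t,f)$, and its partial derivatives in $t$ and $f$ have absolute value at most $1/2$. So the solution is unique, smooth in $(Q,t)$, and convex and $1$-Lipschitz in $t$. Also, the left-hand side is at least the right-hand side exactly when $f \geq f_Q(t)$. Clearly $f_Q \geq -1/2$. Squaring \eqref{eq:f} and differentiating gives
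\begin{equation}
\label{eq:fderivatives}
f_Q(0) = 0, \qquad f_Q'(0) = -\frac{1}{4Q - 1}, \qquad f_Q''(0) = \frac{(1 - f_Q'(0))^2 - 4f_Q'(0)^2}{4Q - 1} > 0.
\end{equation}
For a sign $\sigma$, put
\begin{equation*}
U_k^\sigma(t) = H - 1 - f_{R_k^\sigma}(-t), \qquad V(t) = H + 1 + f_R(t).
\end{equation*}
Thus $U_k^\sigma \leq H - 1/2$ and $V \geq H + 1/2$. We say that a passage \emph{has sign $+$} if $X_1 < m_1$ and $X_2 > m_2$, and that it \emph{has sign $-$} if $X_4 > m_4$ and $X_5 < m_5$. It may have both signs or neither.

\begin{lemma}
\label{lem:lever}
Consider screen $k$.
\begin{enumerate}
\item A passage of sign $\sigma$ visits, in this order, heights $\sigma y$, $\sigma(H+t)$ and $\sigma y'$ such that $y \leq U_k^\sigma(t)$ and $y' \geq V(t)$.
\item If $|t| \leq 1/2$, then some regular passage moves monotonically from $\sigma U_k^\sigma(t)$ to $\sigma V(t)$.
\item A passage with neither sign visits a height of absolute value at least $2H$, or two heights which differ by at least $H$.
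\end{enumerate}
\end{lemma}

\begin{proof}
(1) For sign $+$, take $(y, H+t, y') = (X_1, z_1, X_2)$. Dropping the terms of \eqref{eq:passage} which involve $z_0$ and $z_2$, we obtain
\begin{equation*}
m_1 - y \geq \sqrt{e_1 + \tfrac14(y - z_1)^2}, \qquad y' - m_2 \geq \sqrt{e_2 + \tfrac14(y' - z_1)^2}.
\end{equation*}
By \eqref{eq:f}, these say that $y \leq U_k^+(t)$ and $y' \geq V(t)$. For sign $-$, use $(-X_4, -z_4, -X_5)$.

(2) For sign $+$, take $z_0 = U_k^+(t)$, $z_1 = H + t$ and $z_2 = \cdots = z_6 = V(t)$. For sign $-$, take $z_0 = \cdots = z_3 = -U_k^-(t)$, $z_4 = -H - t$ and $z_5 = z_6 = -V(t)$. Define the $X_h$ by regularity. At the two gates where the height changes, \eqref{eq:passage} holds with equality. At the other gates it requires only that $|X_h - m_h| \geq \sqrt{e_h}$. For sign $+$, this holds because the height exceeds $H - 2$, whereas $m_h + \sqrt{e_h} \leq 0.6H$ for $h \geq 3$. The case of sign $-$ is symmetric.

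(3) We always have $|X_h - m_h| \geq \sqrt{e_h}$. So a passage without sign $+$ has $X_1 \geq 2H$ or $X_2 \leq -H/2$, and a passage without sign $-$ has $X_4 \leq -2H$ or $X_5 \geq H/2$.
\end{proof}

\begin{remark}
Gates $1$ and $2$ form a lever with position $t$: a displacement of the entry height is passed on to the exit height. In terms of disks, a right disk pivots about one point while it touches two left disks, which pivot about the preceding and following points. Gates $4$ and $5$ form a second lever below the axis. Changing $R_k^\sigma$ alters the ratio of a lever without moving its rest position.
\end{remark}

For ${\bf y}, {\bf y}' \in \mathbb{R}^{2n}$, define
\begin{align*}
\Lambda({\bf y},{\bf y}') = {} & \sum_{k=1}^{2n}(y_k' - y_k) + \sqrt{a_1^2 + y_1^2} + \sqrt{(2nL - a_{2n})^2 + (y_{2n}')^2}\\
& + \sum_{j=1}^{n}\sqrt{L^2 + (y_{2j-1}' - y_{2j})^2} + \sum_{j=1}^{n-1}\sqrt{L^2 + (y_{2j}' + y_{2j+1})^2}.
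\end{align*}
This function is convex, decreasing in each $y_k$ and increasing in each $y_k'$. For $\bsigma \in \{\pm1\}^n$ and ${\bf t} \in \mathbb{R}^{2n}$, let $E_\bsigma({\bf t})$ be its value at
\begin{equation*}
y_k = U_k^{\sigma_j}(t_k), \qquad y_k' = V(t_k), \qquad \mbox{where } j = \lceil k/2 \rceil.
\end{equation*}
As $U_k^\sigma$ is concave and $V$ is convex, $E_\bsigma$ is convex. If all $|t_k| \leq 1/2$, then $E_\bsigma({\bf t})$ is the length of a route: use the passages of Lemma \ref{lem:lever}(2), with sign $\sigma_j$ in cell $j$, and place the vertices on the axis optimally. We call this the \emph{standard route} for $(\bsigma,{\bf t})$.

At ${\bf t} = {\bf 0}$ we have $y_k = H - 1$ and $y_k' = H + 1$. The value
\begin{equation*}
E_0 = E_\bsigma({\bf 0}) = n\Big(4 + \sqrt{L^2 + 4} + \sqrt{L^2 + 4H^2}\Big)
\end{equation*}
depends neither on $\bsigma$ nor on the $R_k^\pm$. Let $g_k = -\partial\Lambda/\partial y_k$ and $g_k' = \partial\Lambda/\partial y_k'$ at this point. With $\beta = 2/\sqrt{L^2+4}$,
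\begin{equation*}
(g_k, g_k') = \begin{cases} (1 - \sin\alpha,\ 1 + \beta) & \mbox{for odd } k,\\ (1 + \beta,\ 1 + \sin\alpha) & \mbox{for even } k. \end{cases}
\end{equation*}
Given a vector $\btau \in \mathbb{R}^{2n}$ of \emph{torques} with $\|\btau\| \leq 2^{-n}$, we now define $R_k^\sigma$ by
\begin{equation}
\label{eq:torque}
\frac{g_k}{4R_k^\sigma - 1} - \frac{g_k'}{4R - 1} = \sigma\tau_k.
\end{equation}
Since $g_k, g_k' \in [0.98, 1.02]$, these numbers lie in $[0.7H, 0.9H]$. By \eqref{eq:fderivatives},
\begin{equation}
\label{eq:gradient}
\nabla E_\bsigma({\bf 0}) = \btau_\bsigma,
\end{equation}
where the subscript $\bsigma$ on a vector indicates that its entries $2j-1$ and $2j$ are multiplied by $\sigma_j$.

\begin{proposition}
\label{pro:route}
Every route has length at least $E_{\min} = \inf_{\bsigma,{\bf t}} E_\bsigma({\bf t})$.
\end{proposition}

\begin{proof}
Since $E_{\min} \leq E_0$, we may assume that the length is at most $E_0$. Then all heights are $O(n)$. Call a cell \emph{good} if its two passages have a sign in common, and \emph{bad} otherwise.

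Suppose that every cell $j$ is good, with sign $\sigma_j$. Lemma \ref{lem:lever}(1) provides numbers $y_k, t_k, y_k'$. By the triangle inequality, and by reflection in the axis between cells, the length is at least $\Lambda({\bf y},{\bf y}') \geq E_\bsigma({\bf t})$. It remains to show that there are no bad cells.

Define the \emph{reduced length} of an edge with displacement $(x,y)$ to be $\sqrt{x^2+y^2} - x\cos\alpha$. It is at least $|y|\sin\alpha$. The reduced length of the whole route is its length minus $2nL\cos\alpha$. As $\sqrt{L^2 + 4H^2} = L\cos\alpha + 2H\sin\alpha$, we have $E_0 - 2nL\cos\alpha = nD$, where
\begin{equation*}
D = 2H\sin\alpha + 4 + \sqrt{L^2+4} - L\cos\alpha.
\end{equation*}
Since $L(1 - \cos\alpha) \leq H\sin\alpha$ and $H \sin\alpha \geq 6$, it follows that
\begin{equation*}
D \leq 3H\sin\alpha + 5 \leq 4H\sin\alpha - 1.
\end{equation*}

A cell starts and ends on the axis. In a bad cell, either the passages have opposite signs or one of them has neither sign. By Lemma \ref{lem:lever}, the cell then has total vertical variation at least $4H$, or vertical edges of total length at least $H$. In both cases its reduced length is at least $4H\sin\alpha \geq D + 1$.

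If cell $j$ is good, then its reduced length is at least
\begin{equation*}
(y_{2j-1} + y_{2j}')\sin\alpha + \sum_{k}(y_k' - y_k) + \sqrt{L^2 + (y_{2j-1}' - y_{2j})^2} - L\cos\alpha,
\end{equation*}
where $k$ runs over $2j-1$ and $2j$. We bound the square root, and then the functions $f_Q$, by their tangent lines. This gives the lower bounds
\begin{align*}
D + \sum_k \big(g_k(H - 1 - y_k) + g_k'(y_k' - H - 1)\big) &\geq D + \sum_k \big(g_k f_{R_k^{\sigma_j}}(-t_k) + g_k' f_R(t_k)\big)\\
&\geq D + \sum_k \sigma_j\tau_k t_k \geq D - O(n2^{-n}).
\end{align*}
So a route with a bad cell has length at least $E_0 + 1 - o(1)$, contrary to our assumption.
\end{proof}

\section{Encoding a partition}
\label{sec:4}
We now choose the torques. When $\btau = {\bf 0}$, the functions $E_\bsigma$ all coincide. Let $A$ be their Hessian at ${\bf t} = {\bf 0}$. It is tridiagonal, and its entries belong to a finite set which does not depend on $n$. The entries $A_{k,k+1}$ are nonzero, because $f_Q'(0) \neq 0$ and $y \mapsto \sqrt{L^2+y^2}$ has positive second derivative. By the chain rule, $A$ is the sum of a positive semidefinite matrix and the diagonal matrix with entries $g_k f_{R_k^+}''(0) + g_k' f_R''(0)$. So by \eqref{eq:fderivatives} its eigenvalues are bounded below by a positive constant.

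\begin{lemma}
\label{lem:response}
For $0 < \|\btau\| \leq 2^{-n}$, the function $E_\bsigma$ attains its minimum at a point with $\|{\bf t}\| = O(\|\btau\|)$, and
\begin{equation*}
\min_{\bf t} E_\bsigma({\bf t}) = E_0 - \tfrac12\, \btau_\bsigma \cdot A^{-1}\btau_\bsigma + O(\|\btau\|^3).
\end{equation*}
\end{lemma}

\begin{proof}
Each term of $E_\bsigma$ is a smooth function of at most two consecutive pairs $(t_k, \sigma_{\lceil k/2 \rceil}\tau_k)$, taken from a fixed finite list of functions. By \eqref{eq:gradient} and Taylor's theorem, for $\|{\bf t}\| \leq 1$,
\begin{equation*}
E_\bsigma({\bf t}) = E_0 + \btau_\bsigma \cdot {\bf t} + \tfrac12\, {\bf t} \cdot A{\bf t} + O\big(\|\btau\|\,\|{\bf t}\|^2 + \|{\bf t}\|^3\big).
\end{equation*}
For a large constant $C$, this exceeds $E_0$ on the sphere $\|{\bf t}\| = C\|\btau\|$. By convexity, the minimum is attained inside the sphere. There the error is $O(\|\btau\|^3)$, and the quadratic part is minimised at $-A^{-1}\btau_\bsigma$, which also lies inside.
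\end{proof}

The influence of one lever on another decays exponentially with their distance along the chain. The next lemma compensates for this decay, which is possible because each sign controls two torques. It rests on the classical product form of the inverse of a tridiagonal matrix \cite{Gantmacher}.

\begin{lemma}
\label{lem:weights}
There are a vector ${\bf F} \in \mathbb{R}^{2n}$ with $0 < \|{\bf F}\| \leq 2^{O(n)}W$ and a number $\Gamma$ such that, for all $\bsigma$,
\begin{equation*}
{\bf F}_\bsigma \cdot A^{-1}{\bf F}_\bsigma = \Gamma - \Big(\sum_{j=1}^n \sigma_j w_j\Big)^2.
\end{equation*}
\end{lemma}

\begin{proof}
Define $\chi \in \mathbb{R}^{2n}$ recursively by $\chi_1 = 1$ and $(A\chi)_k = 0$ for $k < 2n$. Let $\psi$ be the first column of $A^{-1}$. Then $|\chi_k| \leq 2^{O(n)}$ and $\psi_k = O(1)$. Column $l$ of $A^{-1}$ is annihilated by the first $l-1$ rows of $A$, so its first $l$ entries are proportional to those of $\chi$. By symmetry, its first entry is $\psi_l$. Hence
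\begin{equation}
\label{eq:green}
(A^{-1})_{kl} = \chi_k\psi_l \qquad (k \leq l).
\end{equation}
Moreover,
\begin{equation}
\label{eq:wronskian}
A_{k,k+1}(\chi_k\psi_{k+1} - \chi_{k+1}\psi_k) = 1 \qquad (1 \leq k < 2n).
\end{equation}
Indeed, for $k = 1$ the left-hand side is $(A\psi)_1 = 1$, and its values at $k$ and $k-1$ differ by $\chi_k(A\psi)_k - \psi_k(A\chi)_k = 0$.

For each $j$, define two entries of ${\bf F}$ by
\begin{equation*}
\chi_{2j-1}F_{2j-1} + \chi_{2j}F_{2j} = w_j, \qquad \psi_{2j-1}F_{2j-1} + \psi_{2j}F_{2j} = -w_j.
\end{equation*}
By \eqref{eq:wronskian}, the determinant of this system is bounded away from zero, which gives the bound on $\|{\bf F}\|$. In ${\bf F}_\bsigma \cdot A^{-1}{\bf F}_\bsigma$, the terms within a single cell do not depend on $\bsigma$. By \eqref{eq:green}, the terms coupling two cells $i < j$ add up to $-2\sigma_i\sigma_j w_i w_j$. The identity follows, with $\Gamma = {\bf F} \cdot A^{-1}{\bf F} + W^2$.
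\end{proof}

Choose a power of two $K$ with $\max(2^n, \|{\bf F}\|) \leq K \leq 2^{O(n)}W$, and put
\begin{equation*}
\mu = K^{-4}, \qquad \btau = \mu{\bf F}, \qquad E_* = E_0 - \tfrac12\mu^2\Gamma.
\end{equation*}
Then $\|\btau\|^3 \leq K^{-9} = o(\mu^2)$, and the two lemmas give
\begin{equation}
\label{eq:modelvalue}
E_{\min} = E_* + \frac{\mu^2}{2}\min_\bsigma\Big(\sum_{j=1}^n \sigma_j w_j\Big)^2 + o(\mu^2).
\end{equation}
This value is the length of a standard route with $\|{\bf t}\| = o(1)$.

\section{Folding the model onto the unit circle}
\label{sec:5}
In this section, we construct the points. When a curve visits ${\bf x}_i$, its centres lie on the unit circle about ${\bf x}_i$, which at a small scale looks like a line. If consecutive points are nearly antipodal, then consecutive lines are nearly parallel. The screens, however, are perpendicular to the axis. We therefore insert auxiliary lines which turn in steps of $\eta$, and fold the model along all of the lines.

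First add two \emph{end screens}, on the vertical lines through $(0,0)$ and $(2nL,0)$. Each has the two gates $(n^2, n^4)$ and $(-n^2, n^4)$, and admits the regular passage whose heights are all zero. Now form a list of lines $\lambda_0, \ldots, \lambda_{N-2}$ from left to right, as follows.
\begin{enumerate}
\item Each end screen is listed three times, and each other screen seven times. Thus there is one step of the list for each gate.
\item Between an end screen and its neighbour, and between screens $2j-1$ and $2j$, list the vertical line midway between them.
\item Between screens $2j$ and $2j+1$, for $j<n$, list lines of inclinations $\pi/2 - \eta, \ldots, 2\eta, \eta$, then the axis, and then lines of inclinations $\eta, 2\eta, \ldots, \pi/2 - \eta$. The first $2r-1$ of these cut the interval $[a_{2j}, 2jL]$ of the axis into equal parts, from left to right. The last $2r-1$ do the same for $[2jL, a_{2j+1}]$.
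\end{enumerate}
Then $N = O(n)$ is even. Each screen begins and ends at an even index, and the axis occurs only at even indices. Let $\nu_i \in [0,\pi/2]$ be the inclination of $\lambda_i$. For odd $i < N-1$, we have $\nu_i \geq \eta$ and $\nu_i - \nu_{i-1} = \nu_{i+1} - \nu_i \in \{0, \pm\eta\}$. Put $\phi_i = i\pi + \nu_i - \nu_{i-1}$ for these $i$, and $\phi_i = i\pi$ for all other $i$ in $\{0, \ldots, N\}$. Thus
\begin{equation}
\label{eq:phi}
\phi_{i+1} - \phi_i = \pi + (-1)^i(\nu_{i+1} - \nu_i) \qquad (0 \leq i < N-2).
\end{equation}

Let $T_0$ be the rotation through $\pi/2$ about the origin. Let $T_i$ be the reflection in $\lambda_i$ followed by $T_{i-1}$. The isometries $T_i$ and $T_{i-1}$ agree on $\lambda_i$. Put $l_i = T_i(\lambda_i)$.

\begin{lemma}
\label{lem:fold}
The line $l_i$ is parallel to ${\bf u}(\phi_i)$. If $i < N-2$ and $|\omega| < \eta$, then $T_i$ takes the direction $\omega$ to a direction in the interval $(\phi_i, \phi_{i+1})$, at least $\eta - |\omega|$ away from its ends.
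\end{lemma}

\begin{proof}
Reflection in $\lambda_i$ takes the direction $\omega$ to $2\nu_i - \omega$. By \eqref{eq:phi} and induction, $T_i$ takes $\omega$, modulo $2\pi$, to
\begin{equation*}
\phi_i + \pi - \nu_i + \omega \quad (i \mbox{ even}), \qquad \phi_i + \nu_i - \omega \quad (i \mbox{ odd}).
\end{equation*}
Taking $\omega = \nu_i$ proves the first claim. The distances to the two ends of the interval are $\pi - \nu_i + \omega$ and $\nu_{i+1} - \omega$ for even $i$. They are $\nu_i - \omega$ and $\pi - \nu_{i+1} + \omega$ for odd $i$. The second claim follows, since lines of odd index have inclination at least $\eta$.
\end{proof}

After folding, a route runs from the origin to ${\bf b} = T_{N-2}(2nL,0)$. To close it up, let $l_{N-1}$ be the horizontal line at height $1 + \|{\bf b}\|$. The \emph{return path} is the shortest path from ${\bf b}$ to the origin which touches $l_{N-1}$. Denote its length by $Z$. Its two edges have length at least $1$, and point within $\pi/4$ of straight up and straight down, respectively. So their directions lie in $(\phi_{N-2}, \phi_{N-1})$ and $(\phi_{N-1}, \phi_N)$, at least $\pi/4$ from the ends.

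Choose points ${\bf b}_i \in l_i$ as follows. For $i \leq N-2$, take the image under $T_i$ of the point where $\lambda_i$ crosses the axis, or of $(2jL,0)$ if $\lambda_i$ is the $j$th occurrence of the axis. Let ${\bf b}_{N-1}$ be the point of $l_{N-1}$ nearest the origin. We have ${\bf b}_0 = {\bf 0}$ and $\|{\bf b}_{i+1} - {\bf b}_i\| = O(1)$ for $i < N-2$. Hence all the ${\bf b}_i$, and also $Z$, are $O(n)$.

We now fix the scale
\begin{equation*}
\delta = \mu^6,
\end{equation*}
and use the notation $\Ot$ of Section \ref{sec:2} with $M = n^5$. For an index $i$ which does not belong to a screen, put
\begin{equation*}
{\bf x}_i = \delta{\bf b}_i - {\bf v}(\phi_i).
\end{equation*}

Suppose that a screen begins at the index $i$. Its \emph{frame} is the positively oriented orthonormal coordinate system in which $\delta T_i$ sends the point of height $z$ on the screen to $(\delta z, 0)$. By the proof of Lemma \ref{lem:fold}, $T_i$ takes the direction $\pi/2$ to $\pi$. So the frame has origin $\delta{\bf b}_i$ and is rotated through $\pi$ from the standard one. In this frame, put
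\begin{equation*}
{\bf x}_{i+h} = \big(\delta\xi_h,\ (-1)^h + \delta^2\zeta_h\big),
\end{equation*}
where $h$ runs from $0$ to the number of gates. Here $\xi_0 = \zeta_0 = 0$, and $\xi_h, \zeta_h$ are determined recursively by requiring that the pair ${\bf x}_{i+h-1}, {\bf x}_{i+h}$ have parameters $(m_h, e_h - \sqrt\delta)$ in the sense of \eqref{eq:parameters}. These numbers are $O(n^4)$.

Finally, move the points by at most $\delta^4$ so that they become distinct, with rational coordinates of $O(n + \log W)$ bits. We leave ${\bf x}_0 = (0,-1)$ in place, and set ${\bf x}_N = {\bf x}_0$.

Each ${\bf x}_i$ is within $\Ot(\delta)$ of $-{\bf v}(\phi_i)$. So the distances between consecutive points are within $\Ot(\delta)$ of $2$ or of $2\cos(\eta/2)$, and they lie in $(2-\kappa, 2+\kappa)$. Furthermore, ${\bf x}_i + {\bf v}(\phi_i)$ is within $\Ot(\delta^2)$ of the line $\delta l_i$, which is perpendicular to ${\bf v}(\phi_i)$. This gives the following property.
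\begin{enumerate}
\item[($*$)] Within distance $\Ot(\delta)$ of the origin, the unit circle about ${\bf x}_i$ is a graph over the line $\delta l_i$ of height $\Ot(\delta^2)$.
\end{enumerate}

\section{The length of a shortest tour}
\label{sec:6}
We show that the optimal length for the sequence ${\bf x}_0, \ldots, {\bf x}_{N-1}$ is $N\pi + \delta(Z + E_{\min})$, up to a negligible error.

\begin{proposition}
\label{pro:upper}
Some tour through the sequence has length $N\pi + \delta(Z + E_{\min}) + \Ot(\delta^2)$ and has direction $0$ at ${\bf x}_0$.
\end{proposition}

\begin{proof}
Take a standard route of length $E_{\min}$ with $\|{\bf t}\| = o(1)$, and add the zero passages through the end screens. Its heights are at most $H+2$ in absolute value. Its non-vertical edges have directions $\omega$ with $|\omega| \leq \alpha + o(1)$, and its vertices between cells have abscissae $2jL + o(1)$.

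The oblique lines cross the axis at spacings of at least $(H-1)(\cot\alpha)/(2r) \geq 10(H-1)\cot\eta$. At the heights in question, each of them strays horizontally by at most $(H+2)\cot\eta$ from its crossing. So the route meets the lines in the listed order, at points ${\bf a}_i \in \lambda_i$, and consecutive points on different lines are at least $1$ apart. On a screen, we take the ${\bf a}_i$ to be the points of heights $z_0, z_1, \ldots$. The points $T_i({\bf a}_i)$, followed by the middle vertex of the return path, form a closed polygon of length $E_{\min} + Z$ whose $i$th vertex lies on $l_i$.

Scale this polygon by $\delta$. Using ($*$), move its $i$th vertex perpendicularly to $l_i$, by $\Ot(\delta^2)$, to a point ${\bf c}_i$ of the unit circle about ${\bf x}_i$. Then ${\bf c}_i = {\bf x}_i + {\bf v}(\theta_i)$ with $\theta_i = \phi_i + \Ot(\delta)$. In particular $\theta_0 = 0$ and $\theta_N = N\pi$. We join the directed points $({\bf x}_i,\theta_i)$ and $({\bf x}_{i+1},\theta_{i+1})$ as follows.

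Case 1: The step does not correspond to a gate. By Lemma \ref{lem:fold} or the description of the return path, the direction of ${\bf c}_{i+1} - {\bf c}_i$ lies between $\theta_i$ and $\theta_{i+1}$. Turn left to this direction, go straight for a distance $\|{\bf c}_{i+1} - {\bf c}_i\|$, and turn left to $\theta_{i+1}$. The left centre traces the segment from ${\bf c}_i$ to ${\bf c}_{i+1}$.

Case 2: The step corresponds to gate $h$ of a screen. In the frame of the screen, it goes from the upper point to the lower point for odd $h$, and from the lower to the upper for even $h$. The passage is regular, and \eqref{eq:passage} gives $S_{m_h, e_h - \sqrt\delta}(z_{h-1},X_h,z_h) \geq \sqrt\delta$. So Lemma \ref{lem:half}(2) and Remark \ref{rem:symmetry} provide a curve whose left centre goes from ${\bf c}_i$ to ${\bf c}_{i+1}$ and travels $\delta|z_h - z_{h-1}| + \Ot(\delta^2)$.

The direction of the resulting tour increases by $N\pi$ in total, and Lemma \ref{lem:centre} gives its length.
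\end{proof}

For the converse, we first show that a short tour stays near the unit circle.

\begin{lemma}
\label{lem:laps}
Suppose that a tour through the sequence has length $\ell \leq N\pi + O(n\delta)$. Call its part from ${\bf x}_{2j}$ to ${\bf x}_{2j+2}$ a \emph{lap}. Then every lap is within $o(1)$, in length, position and direction, of the unit circle about the origin, and all laps run around this circle in the same sense. Let ${\bf e}$ be the left centre if this sense is counterclockwise, and the right centre otherwise. Then ${\bf e}$ has length $\ell - N\pi$, and $\|{\bf e}(s)\| = O(n\delta)$ for all $s$.
\end{lemma}

\begin{proof}
A lap is longer than $\pi$, as it visits ${\bf x}_{2j+1}$, and its endpoints are $\Ot(\delta)$ apart. By Lemma \ref{lem:loop}, its length is at least $2\pi - \Ot(\delta)$. There are $N/2$ laps, so each has length $2\pi + \Ot(\delta)$.

Consider any sequence of such laps, taken from instances with $n \to \infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly in position and direction. The limit has length $2\pi$, starts and ends at $(0,-1)$, and passes through $-{\bf v}(\pi + \iota)$ for some $\iota \in \{0, \pm\eta\}$. By Lemma \ref{lem:loop}, it is a unit circle. If $\iota = 0$, it is the circle about the origin. Otherwise it is that circle or its mirror image in the chord through the two points, and the mirror image does not have a horizontal tangent at $(0,-1)$.

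Hence every lap is within $o(1)$ of one of finitely many directed circles. Among these, the two which are centred at the origin are the only ones with initial directions $0$ and $\pi$, respectively. The first lap has $\iota = 0$, so it is near one of these two. Consecutive laps have initial directions which agree up to $o(1)$ modulo $2\pi$. By induction, all laps are near the same directed circle.

The total change of direction is therefore $\pm N\pi$. By Lemma \ref{lem:centre}, ${\bf e}$ has length $\ell - N\pi = O(n\delta)$. It meets the unit circle about every ${\bf x}_i$. Applying this to ${\bf x}_0$ and to the point of the first oblique line, we see that ${\bf e}$ stays within $O(n\delta)$ of the unit circles about $(0,-1)$ and $-{\bf v}(\pi - \eta)$. These circles cross transversally at the origin, and ${\bf e} = o(1)$. So ${\bf e} = O(n\delta)$.
\end{proof}

\begin{proposition}
\label{pro:lower}
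Every tour through the sequence has length at least $N\pi + \delta(Z + E_{\min}) - \Ot(\delta^{3/2})$.
\end{proposition}

\begin{proof}
As $Z + E_{\min} = O(n)$, we may assume that Lemma \ref{lem:laps} applies. Then each step which corresponds to a gate satisfies the hypotheses of Lemma \ref{lem:half}(1) in the frame of its screen, up to the symmetries of Remark \ref{rem:symmetry}.

Inscribe a closed polygon in the path ${\bf e}/\delta$, with vertices at the times when the tour visits the ${\bf x}_i$ and at the time $s^*$ of each gate. Its length is at most $(\ell - N\pi)/\delta$. By ($*$) and Lemma \ref{lem:half}(1), each vertex is within $\Ot(\delta)$ of the corresponding line $l_i$. Project it onto that line. On each screen we obtain heights $z_0, X_1, z_1, \ldots$ of size $O(n)$ such that
\begin{equation*}
S_{m_h,e_h}(z_{h-1},X_h,z_h) \geq -\sqrt\delta - \Ot(\delta^2) \geq -2\sqrt\delta.
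\end{equation*}
Since $e_h \geq 1$, the quantity
\begin{equation*}
|X_h - m_h| - \sqrt{e_h + \tfrac14(X_h - z_{h-1})^2 + \tfrac14(X_h - z_h)^2}
\end{equation*}
is at least $-2\sqrt\delta$. It increases at a rate of at least $1 - 1/\sqrt2$ as $X_h$ moves away from $m_h$. So by moving each $X_h$ by $O(\sqrt\delta)$ we make \eqref{eq:passage} hold exactly. The polygon now has length at most $(\ell - N\pi)/\delta + \Ot(\sqrt\delta)$.

On an end screen, \eqref{eq:passage} excludes $X_1$ from $(0, 2n^2)$ and $X_2$ from $(-2n^2, 0)$. As the heights are $O(n)$, we have $X_1 \leq 0 \leq X_2$. Hence the polygon passes through the origin on the first end screen, and through ${\bf b}$ on the last. Its part from ${\bf b}$ to the origin touches $l_{N-1}$, and so has length at least $Z$.

Unfold the remaining part by applying $T_i^{-1}$ to the edges of the step from ${\bf x}_i$ to ${\bf x}_{i+1}$. The pieces fit together, because $T_i$ and $T_{i+1}$ agree on $\lambda_{i+1}$. We obtain a path of the same length from $(0,0)$ to $(2nL,0)$, which makes a passage through each screen and visits the axis where required. Deleting the superfluous vertices gives a route of length at most $(\ell - N\pi)/\delta - Z + \Ot(\sqrt\delta)$. Now apply Proposition \ref{pro:route}.
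\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Since $\sqrt\delta = \mu^3$ and $\mu \leq 2^{-n}$, we have $\Ot(\delta^{3/2}) = o(\delta\mu^2)$. By Propositions \ref{pro:upper} and \ref{pro:lower} and by \eqref{eq:modelvalue}, the optimal length is
\begin{equation*}
N\pi + \delta(Z + E_*) + \frac{\delta\mu^2}{2}\min_\bsigma\Big(\sum_{j=1}^n \sigma_j w_j\Big)^2 + o(\delta\mu^2).
\end{equation*}
The minimum is $0$ if a partition exists, and at least $1$ otherwise. So we may take $\Delta = \delta\mu^2/8$, and let $B$ be a rational number within $\delta^2$ of $N\pi + \delta(Z + E_* + \mu^2/4)$.

It remains to check that the construction takes polynomial time. The number $L$, the sines and cosines of $\alpha$ and $\eta$, and the entries of $A$ lie in a number field which depends only on $\kappa$. The quantities ${\bf F}$, $\Gamma$ and $R_k^\pm$ are obtained by linear algebra over this field. The remaining data require $O(n)$ reflections and arithmetic operations, two square roots, and the number $\pi$. As $\log(1/\delta) = O(n + \log W)$, all of them can be computed to the required accuracy in polynomial time.
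\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The optimal length is $O(n)$. So an approximation with a suitable $\varepsilon = 2^{-O(n + \log W)}$ decides the instance of \textsc{Partition}, which proves (1). By the sparsification lemma \cite{IPZ} and the standard reduction from $3$-SAT through \textsc{Subset Sum}, the exponential time hypothesis implies that \textsc{Partition} with $\log W = O(n)$ cannot be solved in time $2^{o(n)}$. For these instances $N = O(n)$, $I = O(n^2)$ and $\varepsilon = 2^{-O(n)}$, which proves (2).
\end{proof}

\section{An extension to open paths}
\label{sec:7}
Much of the literature concerns open paths through a sequence of points, with the initial and final directions either prescribed \cite{Kaya} or free \cite{Rathinam}. The construction covers both versions.

\begin{theorem}
It is NP-hard to decide whether some curve of length at most $B$ visits a given sequence of rational points in order, whether the end directions are prescribed or free. With prescribed directions, all consecutive distances may be taken in $(2-\kappa, 2+\kappa)$. With free directions, this holds for all but the first and the last.
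\end{theorem}

\begin{proof}
For prescribed directions, use the sequence ${\bf x}_0, \ldots, {\bf x}_N$ with direction $0$ at both ends. Every admissible curve is a tour, and the tour of Proposition \ref{pro:upper} is admissible.

For free directions, put ${\bf h} = (\delta^2, 0)$ and use the sequence
\begin{equation*}
{\bf x}_0 - {\bf h},\ {\bf x}_0,\ {\bf x}_1,\ \ldots,\ {\bf x}_{N-1},\ {\bf x}_0 + {\bf h},\ {\bf x}_0 + 2{\bf h}.
\end{equation*}
The tour of Proposition \ref{pro:upper} extends by straight segments to an admissible curve which is longer by $3\delta^2$. Conversely, take an admissible curve of length at most $N\pi + O(n\delta)$. Its $N/2$ laps, the last of which ends at ${\bf x}_0 + {\bf h}$, have total length at least $N\pi - o(1)$. So its first and last steps have length $o(1)$, and hence $O(\delta^2)$ by Lemma \ref{lem:loop}. Its directions at ${\bf x}_0$ and ${\bf x}_0 + {\bf h}$ are therefore $O(\delta^2)$ modulo $2\pi$. The proofs of Lemma \ref{lem:laps} and Proposition \ref{pro:lower} now apply to the part between these two points. The only changes are that the direction increases by $N\pi + O(\delta^2)$, and that the path of the left centre is closed by a segment of length $O(\delta^2)$. Both errors are absorbed in the term $\Ot(\delta^{3/2})$.
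\end{proof}

\begin{remark}
Separation $2$ is the limit of this construction. A pair of points with parameters $(m,e)$ is at distance $2 - \delta^2 e + \Ot(\delta^4)$. If $e \leq 0$, then the turning centre may rest at any height, so no lever can be forced. We do not know whether the fixed-order problem remains NP-hard when consecutive points are at least $2$ apart.
\end{remark}

\end{document}
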